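\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\nat}{F_K^{\rm nat}}
\newcommand{\nor}{F_K^{\rm nor}}
\newcommand{\smin}{\sigma_{\min}}

\title{On the Complexity of Non-Monotone Variational Inequalities\\ with a Non-Singular Normal Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-monotone Variational Inequality (VI) is known to have a solution when its normal mapping is norm-coercive and has a non-singular generalized Jacobian away from its zeros. We show that, for a smooth mapping and an arbitrary closed convex set, this non-singularity also makes the VI tractable. The number of projections needed is polynomial in the condition number and independent of the dimension, and no Minty solution is required. The proof rests on an inf-sup theorem for VIs in Hilbert spaces. For affine VIs with inf-sup constant $\mu$ on a level set, we show that the projection complexity is $\mu^{-2}$ up to logarithmic factors, even for randomized methods.
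\end{abstract}

\section{Introduction}
General non-monotone Variational Inequalities (VIs) include Brouwer fixed point problems, whose query complexity is exponential in the dimension~\cite{HPV}. Most of the efficient methods therefore assume that a Minty solution exists; see~\cite{AFSZ} and the references therein. Existence theory goes much further. Arefizadeh and Nedi\'c~\cite{AN} showed that a VI has a solution if its normal mapping is norm-coercive and has a generalized Jacobian of maximal rank wherever it does not vanish. However, their convergence results for the Korpelevich and Popov methods still need a Minty solution. Both methods can diverge under the maximal rank condition, as the mapping $F(x)=-x$ on $\R$ shows.

In this paper, we ask whether the solutions guaranteed by the maximal rank condition can be computed efficiently. The existence proof does not settle this. It minimizes the norm of the normal mapping, which is nonsmooth and nonconvex, and for general functions of this kind one cannot efficiently approach even an approximately stationary point~\cite{KS}. Newton methods for the normal mapping~\cite{Ralph} do not settle it either, since their subproblems are again non-monotone VIs.

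We give a positive answer. Since the projection is a gradient, the transposed Jacobians of a linearized VI are themselves the Jacobians of a mapping, namely the normal mapping of the adjoint VI. The gradient of the classical D-gap function is exactly a difference of two values of this mapping, and a quantitative inverse mapping theorem bounds that difference from below. With $r_0$ denoting the initial residual and $\rho$ the Lipschitz constant of $\nabla F$, our results are the following.

\noindent(1)~An inf-sup condition with constant $\mu$ on the adjoint VI implies that a solution exists, in any Hilbert space and with no compactness. An explicit method reaches accuracy $\varepsilon$ in $O(\mu^{-2}(\ln(2r_0/\varepsilon)+\rho r_0))$ steps (Theorem~\ref{thm-infsup}, Corollary~\ref{cor-hilbert}).

\noindent(2)~If the generalized Jacobian of the normal mapping has singular values at least $\mu$ at the non-solution points of a level set, then $O(\mu^{-3}\ln(2r_0/\varepsilon)+\mu^{-4}\rho r_0)$ projections suffice, for every closed convex set in every dimension (Theorem~\ref{thm-rank}).

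\noindent(3)~On affine VIs that satisfy both conditions, every randomized method needs $\mu^{-2}$ projections up to logarithmic factors, even if it knows $F$ (Theorem~\ref{thm-lower}). Thus, the exponent $2$ in (1) is optimal. By comparison, the exponent is $1$ for linear equations and for strongly monotone VIs~\cite{NS}.

The D-gap function is due to Peng~\cite{Peng} and to Yamashita, Taji and Fukushima~\cite{YTF}. A cone condition under which its stationary points solve the VI appears in~\cite[Theorem~10.3.4]{FP}. Among the closest rate results, Li, Meng and Yang~\cite{LMY} prove linear convergence under a restricted strong monotonicity. Zhao, Zhu and Zhang~\cite{ZZZ} prove local linear convergence under error bounds for a gap function, and they propose a homotopy for affine VIs. Complexity bounds based on non-singularity are known for smooth equations~\cite{Nesterov,YG}. They are also known for nonsmooth equations with a differentiable least-squares merit function, which covers complementarity problems~\cite{UY}. To our knowledge, no such bound was available for a general convex set.

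Section~\ref{sec-notions} fixes the terminology. Section~\ref{sec-main} contains the methods and their guarantees, Section~\ref{sec-lower} proves the lower bound, and Section~\ref{sec-concl} concludes.

\section{Notions and Terminology}\label{sec-notions}
Let $K$ be a nonempty closed convex subset of a real Hilbert space $\cH$, and let $\Pi_K$ be the projection onto $K$. The problem VI$(K,F)$ asks for $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$, and its solution set is SOL$(K,F)$. A point $x^*\in K$ is a Minty solution if $\langle F(x),x-x^*\rangle\ge0$ for all $x\in K$. The natural and normal mappings are
\[
\nat(x)=x-\Pi_K[x-F(x)],\qquad \nor(z)=F(\Pi_K[z])+z-\Pi_K[z].
\]
The solutions are the zeros of $\nat$, and they are also the projections of the zeros of $\nor$~\cite[Section~1.5]{FP}.

We write $B_R(c)$ for an open ball, $A^T$ for the adjoint of $A$, and $\smin$ for the least singular value. A mapping $T$ is \emph{$\nu$-expanding} on a set if $\|T(z)-T(z')\|\ge\nu\|z-z'\|$ for all $z,z'$ in that set. The next assumption will be imposed either on $\cH$ or on $K$.

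\begin{assum}\label{as-smooth}
The mapping $F$ is differentiable in a neighborhood of the given set. On that set, $\|\nabla F(x)\|\le L$ and $\|\nabla F(x)-\nabla F(x')\|\le\rho\|x-x'\|$, where $L\ge1$ and $\rho\ge0$.
\end{assum}

Both $\Pi_K$ and $I-\Pi_K$ are non-expansive. Hence, $\nor$ is $2L$-Lipschitz and
\begin{equation}\label{eq-res}
\|\nat(\Pi_K[z])\|\le\|\nor(z)\|,\qquad \|\nor(x-F(x))\|\le2L\|\nat(x)\|,
\end{equation}
where the second relation uses Assumption~\ref{as-smooth} on $\cH$.

\begin{defn}[Generalized Jacobian \cite{Clarke}]
For a Lipschitz mapping $\Phi:\R^m\to\R^m$, the set $\partial\Phi(z)$ is the convex hull of the limits of $\nabla\Phi(z^k)$ along differentiability points $z^k\to z$. It has maximal rank if all of its elements are non-singular.
\end{defn}

The mapping $\partial\Phi$ is upper semicontinuous with compact convex values. Moreover, $\Phi(z')-\Phi(z)=V(z'-z)$ for some $V$ in the convex hull of $\partial\Phi([z,z'])$~\cite[Propositions~2.6.2 and~2.6.5]{Clarke}. Since $\Pi_K$ is the gradient of $\frac12\|z\|^2-\frac12{\rm dist}(z,K)^2$, every $P\in\partial\Pi_K(z)$ is symmetric, and $\|P\|\le1$. Applying the chain rule where $\Pi_K$ is differentiable, and then taking limits and convex hulls, we obtain
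\begin{equation}\label{eq-chainrule}
I-P+\nabla F(\Pi_K[z])P\in\partial\nor(z)\qquad\hbox{for all }P\in\partial\Pi_K(z).
\end{equation}

\begin{defn}[Inf-Sup Condition]
For a bounded linear operator $A$, the adjoint normal mapping is
\[
T_A(z)=A^T\Pi_K[z]+z-\Pi_K[z].
\]
The VI$(K,F)$ satisfies the inf-sup condition at $x$ with constant $\mu>0$ if, for $A=\nabla F(x)$ and $z=x-F(x)$,
\[
\|T_A(z')-T_A(z)\|\ge\mu\|z'-z\|\qquad\hbox{whenever }\|z'-z\|\le\|\nat(x)\|.
\]
\end{defn}

The condition imposes nothing at a solution. When $K=\cH$ and $F(x)\ne0$, it is the usual inf-sup condition $\inf_{\|v\|=1}\sup_{\|u\|=1}\langle Au,v\rangle\ge\mu$.

\section{Main Results}\label{sec-main}
We first solve VIs that satisfy the inf-sup condition. We then use an inverse mapping theorem to pass to the maximal rank condition.

\subsection{Inf-Sup Based Approach}
For $a=1,2$, define
\[
g_a(x)=\max_{y\in K}\Big\{\langle F(x),x-y\rangle-\frac a2\|x-y\|^2\Big\},\qquad y_a(x)=\Pi_K[x-F(x)/a].
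\]
The maximum is attained at $y_a(x)$, and $g=g_1-g_2$ is the D-gap function. Differentiating the expression $g_a(x)=\frac1{2a}\|F(x)\|^2-\frac a2{\rm dist}(x-F(x)/a,K)^2$ gives the known formula
\begin{equation}\label{eq-grad}
\nabla g(x)=\nabla F(x)^T(y_2-y_1)+x+y_1-2y_2,\qquad y_a=y_a(x).
\end{equation}
We consider the gradient method
\begin{equation}\label{alg-gap}
x^{k+1}=x^k-\alpha_k\nabla g(x^k),\qquad \alpha_k=\frac1{10L^2+\rho\|\nat(x^k)\|}.
\end{equation}
Each step uses two projections, one value of $F$, and one product with $\nabla F(x^k)^T$. In the next lemma, the bounds on $g$ are standard~\cite{YTF}, and part~(a) provides the link with the adjoint VI.

\begin{lem}\label{lem-gap}
Let Assumption~\ref{as-smooth} hold on $\cH$. Given $x$, let $r=\|\nat(x)\|$, $A=\nabla F(x)$, $z=x-F(x)$, and $z'=z+x-y_2$. Then:
\begin{itemize}
\item[(a)] $\nabla g(x)=T_A(z')-T_A(z)$.
\item[(b)] $r/2\le\|z'-z\|\le r$ and $r^2/8\le g(x)\le r^2/2$.
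\item[(c)] $\|\nabla g(x')-\nabla g(x)\|\le(10L^2+\rho r)\|x'-x\|$ for all $x'$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The vector $z'-y_2=2(x-F(x)/2-y_2)$ is normal to $K$ at $y_2$, so $\Pi_K[z']=y_2$. Also, $\Pi_K[z]=y_1$. Substituting these into $T_A(z')-T_A(z)$ gives~\eqref{eq-grad}.

(b) Testing the maximum in $g_1$ with $y_2$, and that in $g_2$ with $y_1$, gives $\frac12\|x-y_2\|^2\le g(x)\le\frac12r^2$. By non-expansiveness, $\|y_2-y_1\|\le\|z'-z\|=\|x-y_2\|$. Hence, $r=\|x-y_1\|\le2\|x-y_2\|$, and (b) follows.

(c) The mappings $y_1(\cdot)$ and $y_2(\cdot)$ are Lipschitz with constants $2L$ and $3L/2$. In~\eqref{eq-grad}, the change of the Jacobian acting on $y_2(x)-y_1(x)$ contributes at most $\rho r\|x'-x\|$. The remaining terms contribute at most $(\frac72L^2+1+5L)\|x'-x\|$.
\end{proof}

\begin{thm}\label{thm-infsup}
Let Assumption~\ref{as-smooth} hold on $\cH$, and let $r_0=\|\nat(x^0)\|>0$. Assume that the inf-sup condition holds with constant $\mu$ at every $x$ such that $\|x-x^0\|\le4r_0/\mu$ and $\|\nat(x)\|\le2r_0$. Then, the iterates~\eqref{alg-gap} stay in this set and converge in norm to a solution of VI$(K,F)$. Moreover, for every $\varepsilon>0$,
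\[
\|\nat(x^k)\|\le\varepsilon\qquad\hbox{for all }k\ge\frac{80L^2\ln(2r_0/\varepsilon)+24\rho r_0}{\mu^2}.
\]
\end{thm}
\begin{proof}
We use Polyak's gradient dominance argument~\cite{Polyak}. Let $r_k=\|\nat(x^k)\|$ and $s_k=\sqrt{g(x^k)}$, so that $\sqrt2s_k\le r_k\le\sqrt8s_k$. If $s_k=0$, then $x^k$ is a solution and the sequence stays there, so we consider only the indices with $s_k>0$. By Lemma~\ref{lem-gap}(c), we have $g(x^{k+1})\le g(x^k)-\frac{\alpha_k}2\|\nabla g(x^k)\|^2$. Therefore, $r_k\le\sqrt8s_0\le2r_0$ and
\[
s_k-s_{k+1}\ge\frac{\alpha_k\|\nabla g(x^k)\|^2}{4s_k}.
\]
If $\|x^k-x^0\|\le4r_0/\mu$, the inf-sup condition and Lemma~\ref{lem-gap}(a),(b) give $\|\nabla g(x^k)\|\ge\mu r_k/2\ge\mu s_k/\sqrt2$. Hence,
\begin{equation}\label{eq-descent}
s_k-s_{k+1}\ge\frac{\mu}{4\sqrt2}\|x^{k+1}-x^k\|,\qquad s_k-s_{k+1}\ge\frac{\mu^2s_k}{8(10L^2+3\rho s_k)}.
\end{equation}
Summing the first inequality shows, by induction, that the total length of the steps is at most $4\sqrt2s_0/\mu\le4r_0/\mu$. Thus,~\eqref{eq-descent} holds at every step, and $\{x^k\}$ converges.

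The function $\phi(s)=10L^2\ln s+3\rho s$ is concave, so the second inequality in~\eqref{eq-descent} gives $\phi(s_k)-\phi(s_{k+1})\ge\mu^2/8$. If $r_k>\varepsilon$, then $s_0/s_k<2r_0/\varepsilon$ and
\[
k\mu^2/8\le\phi(s_0)-\phi(s_k)<10L^2\ln(2r_0/\varepsilon)+3\rho r_0.
\]
This proves the bound. In particular, $r_k\to0$, so the limit is a solution.
\end{proof}

For affine mappings, Theorem~\ref{thm-infsup} turns an a priori estimate for the adjoint VI into an existence result.

\begin{cor}\label{cor-hilbert}
Let $A$ be a linear operator on $\cH$ with $\|A\|\le L$, and let $\gamma\in(0,1]$. Assume that $\gamma\|y-y'\|\le\|q-q'\|$ whenever $y$ solves VI$(K,A^T\cdot-q)$ and $y'$ solves VI$(K,A^T\cdot-q')$. Then, for every $q\in\cH$, the VI$(K,A\cdot-q)$ has a solution, and the method~\eqref{alg-gap} converges linearly to a solution from any initial point.
\end{cor}
\begin{proof}
The point $\Pi_K[z]$ solves the adjoint VI with $q=T_A(z)$. Since
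\begin{equation}\label{eq-recover}
z=T_A(z)+(I-A^T)\Pi_K[z],
\end{equation}
the mapping $T_A$ is $\gamma/(3L)$-expanding on $\cH$. Theorem~\ref{thm-infsup} and relations~\eqref{eq-descent} apply with $\rho=0$.
\end{proof}

For $K=\cH$, this is the classical fact that $A$ is onto when $A^T$ is bounded below. For a coercive $A$, it is the existence theorem of Lions and Stampacchia~\cite{LS}. A different inf-sup type condition, motivated by parabolic VIs, is studied in~\cite{GU}.

\subsection{Inverse Mapping Based Approach}
From now on, $\cH=\R^m$. Maximal rank is a condition at single points, whereas the inf-sup condition compares two points, and an average of non-singular matrices may be singular. We bridge the two by a result of John, whose proof we recall.

\begin{lem}[John \cite{John}]\label{lem-john}
Let $T:B_R(c)\to\R^m$ be $\Lambda$-Lipschitz, where $B_R(c)\subseteq\R^m$ and $0<R\le\infty$, and let $\nu>0$. Assume that, for each $\nu'<\nu$, every point has a neighborhood on which $T$ is $\nu'$-expanding. Then, $T$ is $\nu$-expanding on $B_{\nu R/\Lambda}(c)$.
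\end{lem}
\begin{proof}
By invariance of domain, $T$ is a local homeomorphism. For $w\in U:=B_{\nu R}(T(c))$, lift the segment from $T(c)$ to $w$, parametrized by $[0,1]$, to a path that starts at $c$. The lift is Lipschitz with constant $\|w-T(c)\|/\nu<R$. It therefore stays in a compact subset of $B_R(c)$ and extends to all of $[0,1]$. Covering it by finitely many neighborhoods on which $T$ is a homeomorphism shows that its endpoint $G(w)$ is continuous in $w$.

Thus, $G$ agrees near each point with a local inverse of $T$. Since $U$ is convex, $G$ is $1/\nu$-Lipschitz. The ball $B_{\nu R/\Lambda}(c)$ is mapped into $U$. Its subset on which $G(T(z))=z$ contains $c$, is relatively closed, and is open by local injectivity. Hence, this subset is the whole ball.
\end{proof}

\begin{lem}\label{lem-adjoint}
Let $\|A\|\le L$, $\sigma\in(0,1]$, and $\nu=\sigma/(3L)$.
\begin{itemize}
\item[(a)] If $P$ is symmetric, $\|P\|\le1$, and $\smin(I-P+AP)\ge\sigma$, then $\smin(I-P+A^TP)\ge\nu$.
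\item[(b)] If $\smin(I-P+AP)\ge\sigma$ for all $z\in B_R(c)$ and $P\in\partial\Pi_K(z)$, then $T_A$ is $\nu$-expanding on $B_{\nu R/(2L)}(c)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Let $C=I-A$. The matrix $(I-PC)^{-1}=I+P(I-CP)^{-1}C$ has norm at most $1+2L/\sigma\le1/\nu$, and $(I-PC)^T=I-P+A^TP$.

(b) Fix $z\in B_R(c)$ and $\epsilon>0$. By the mean value property and upper semicontinuity, all $z',z''$ close enough to $z$ satisfy
\[
T_A(z')-T_A(z'')=(I-P+A^TP)(z'-z'')
\]
for some $P$ within distance $\epsilon$ of the convex set $\partial\Pi_K(z)$. By~(a), $T_A$ is $(\nu-2L\epsilon)$-expanding near $z$. Lemma~\ref{lem-john} applies with $\Lambda=2L$.
\end{proof}

Taking $R=\infty$, and using~\eqref{eq-chainrule} and Theorem~\ref{thm-infsup}, we obtain the following result.

\begin{cor}\label{cor-affine}
Let $F$ be affine with $\|\nabla F\|\le1$. Assume that $\smin(V)\ge\mu$ for all $z\in\R^m$ and $V\in\partial\nor(z)$, where $\mu\in(0,1]$. Then, the method~\eqref{alg-gap} satisfies $\|\nat(x^k)\|\le\varepsilon$ for all $k\ge720\mu^{-2}\ln(2r_0/\varepsilon)$.
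\end{cor}

For example, the hypothesis holds for some $\mu>0$ when $K=\R^2_+$ and $F(x)=\frac14(x_1-3x_2,\,x_2)$. The only solution is $0$, and testing with $x=(1,1)$ shows that it is not a Minty solution.

We now allow $F$ to be nonlinear and defined only near $K$, and we assume nothing at the solutions. We use damped Newton steps, in the spirit of~\cite{Ralph}, which are short enough that the method~\eqref{alg-gap} solves their subproblems. Given $\mu\in(0,1]$ and $z^j$ with $r_j=\|\nor(z^j)\|>0$, set
\begin{align}
&y^j=\Pi_K[z^j],\qquad R_j=\min\Big\{\frac{r_j}{4L},\frac{\mu}{60L^2\rho}\Big\},\qquad\delta_j=\frac{\mu R_j}{120L^2},\nonumber\\
&\hat F(x)=F(y^j)+\nabla F(y^j)(x-y^j)-(1-\delta_j/r_j)\nor(z^j),\label{alg-newton}\\
&z^{j+1}=\hat x-\hat F(\hat x).\nonumber
\end{align}
Here, $\hat x$ is the result of $\lceil2880L^4\mu^{-2}\ln(16L)\rceil$ steps of~\eqref{alg-gap} for VI$(K,\hat F)$, started at $y^j$, with the stepsize $1/(10L^2)$. If $\rho=0$, the second term in $R_j$ is omitted.

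\begin{thm}\label{thm-rank}
Let Assumption~\ref{as-smooth} hold on $K$, and let $0<\varepsilon<r_0=\|\nor(z^0)\|$. Assume that $\smin(V)\ge\mu$ for all $V\in\partial\nor(z)$ whenever
\[
\varepsilon/2\le\|\nor(z)\|\le2r_0\qquad\hbox{and}\qquad\|z-z^0\|\le121L^2r_0/\mu.
\]
Then, the method~\eqref{alg-newton} finds $z^j$ with $\|\nat(\Pi_K[z^j])\|\le\|\nor(z^j)\|\le\varepsilon$ using
\[
O\Big(\frac1{\mu^3}\ln\frac{2r_0}\varepsilon+\frac{\rho r_0}{\mu^4}\Big)
\]
projections, values of $F$, and products with $\nabla F$ or $\nabla F^T$. The implied constant depends only on $L$, and polynomially so. If the assumption holds for every $\varepsilon>0$ with the same $\mu$, then the points $\Pi_K[z^j]$ reach or converge to a solution.
\end{thm}
\begin{proof}
Suppose that $\varepsilon<r_j\le r_0$ and $\|z^j-z^0\|\le120L^2r_0/\mu$. Write $R=R_j$, $\delta=\delta_j$, and $A=\nabla F(y^j)$. Let $\nu=\mu/(6L)$, so that $\delta=\nu R/(20L)$. On $B_R(z^j)$, we have $r_j/2\le\|\nor\|\le3r_j/2$, so the assumption applies on this ball. By~\eqref{eq-chainrule},
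\begin{equation}\label{eq-frozen}
\smin(I-P+AP)\ge\mu-\rho R\ge\mu/2\qquad\hbox{for all }z\in B_R(z^j),\ P\in\partial\Pi_K(z).
\end{equation}

We verify the hypothesis of Theorem~\ref{thm-infsup} for VI$(K,\hat F)$, with the constant $\nu$. The vector $\hat F_K^{\rm nor}(z^j)=(\delta/r_j)\nor(z^j)$ has norm $\delta$, so $\|\hat F_K^{\rm nat}(y^j)\|\le\delta$ by~\eqref{eq-res}. Let $x$ satisfy $\|x-y^j\|\le4\delta/\nu=R/(5L)$, and let $z=x-\hat F(x)$. Since $y^j-\hat F(y^j)=z^j-\hat F_K^{\rm nor}(z^j)$, we have
\begin{equation}\label{eq-near}
\|z-z^j\|\le\delta+2L\|x-y^j\|\le R/2.
\end{equation}
Thus,~\eqref{eq-frozen} holds on $B_{R/2}(z)$. By Lemma~\ref{lem-adjoint}(b), $T_A$ is $\nu$-expanding on the ball about $z$ of radius $\nu R/(4L)=5\delta$. This gives the inf-sup condition at $x$ whenever $\|\hat F_K^{\rm nat}(x)\|\le2\delta$, as required.

Theorem~\ref{thm-infsup} now yields $\|\hat x-y^j\|\le4\delta/\nu$ and $\|\hat F_K^{\rm nat}(\hat x)\|\le\delta/(8L)$. (Both bounds are trivial if $y^j$ already solves the subproblem.) By~\eqref{eq-res} and~\eqref{eq-near}, we get $\|\hat F_K^{\rm nor}(z^{j+1})\|\le\delta/4$ and $\|z^{j+1}-z^j\|\le R/2$. Moreover,
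\[
\nor(z^{j+1})=(1-\delta/r_j)\nor(z^j)+\hat F_K^{\rm nor}(z^{j+1})+e,
\]
where the linearization error satisfies $\|e\|\le\frac\rho2\|y^{j+1}-y^j\|^2\le\rho R^2/8\le\delta/4$. Therefore,
\[
r_j-r_{j+1}\ge\frac\delta2=\min\Big\{\frac{\mu r_j}{960L^3},\frac{\mu^2}{14400L^4\rho}\Big\},\qquad
\|z^{j+1}-z^j\|\le\frac{120L^2}\mu(r_j-r_{j+1}).
\]
The second relation bounds the total length of the steps by $120L^2r_0/\mu$, which completes the induction. The first shows that $r_j\le\varepsilon$ after at most $1+960L^3\mu^{-1}\ln(r_0/\varepsilon)+14400L^4\mu^{-2}\rho r_0$ outer steps. Multiplying by the number of inner steps gives the bound. The last claim follows because the path has finite length and $r_j\to0$.
\end{proof}

\begin{cor}\label{cor-source}
Let Assumption~\ref{as-smooth} hold on $K$. Let $\nor$ be norm-coercive, i.e., $\|\nor(z)\|\to\infty$ as $\|z\|\to\infty$, and let $\partial\nor(z)$ have maximal rank whenever $\nor(z)\ne0$. Then, for every $z^0$ and $\varepsilon\in(0,r_0)$, Theorem~\ref{thm-rank} applies with some $\mu>0$.
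\end{cor}
\begin{proof}
The set $\{z:\varepsilon/2\le\|\nor(z)\|\le2r_0\}$ is compact. By upper semicontinuity, the union of $\partial\nor(z)$ over this set is a compact set of non-singular matrices.
\end{proof}

The hypotheses of~\cite[Corollary~4]{AN} imply these conditions on $\nor$, so that existence result becomes an algorithm under Assumption~\ref{as-smooth}. In this setting, $\mu$ need not be known: trying $\mu=1,\frac12,\frac14,\ldots$, each with its own budget of steps, costs only a constant factor. Theorem~\ref{thm-rank} also gives local linear convergence near any zero at which $\partial\nor$ has maximal rank, with no semismoothness assumption on $\Pi_K$.

\section{Lower Bound for Algorithms}\label{sec-lower}
We consider randomized algorithms that know $F$ completely and access $K$ by evaluating $\Pi_K$ at points of their choice. Only these evaluations are counted.

\begin{thm}\label{thm-lower}
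There is $c>0$ with the following property. For every sufficiently small $\mu>0$, there are $m$, a point $z^0\in\R^m$, and a distribution over problems VI$(K,F)$ in $\R^m$, with $F$ affine and $\|\nabla F\|\le1$, such that:
\begin{itemize}
\item[(a)] Every problem has $\|\nat(0)\|\le1$ and satisfies the inf-sup condition with constant $\mu$ wherever $\|\nat\|\le2$.
\item[(b)] Every problem has $\|\nor(z^0)\|=1$, and $\smin(V)\ge\mu$ for $V\in\partial\nor(z)$ whenever $\|\nor(z)\|\le2$.
\item[(c)] Any algorithm using at most $c\mu^{-2}/\ln^{11}(1/\mu)$ projections returns, with probability at least $9/10$, a point $v$ with $\|\nat(v)\|>\mu^2$.
\end{itemize}
\end{thm}

By Theorem~\ref{thm-infsup}, $O(\mu^{-2}\ln(1/\mu))$ projections reach the accuracy $\mu^2$ on every affine problem with $\|\nabla F\|\le1$ that satisfies~(a). The two bounds thus agree up to logarithmic factors.

The proof follows the method of randomly rotated chains~\cite{WS,CDHS}, in which each query reveals only a few new coordinates. The scalar chains of~\cite{CDHS,YFL,YG} do not provide a non-singular square Jacobian. We first build a chain that does, and then encode it in the boundary of a convex set. Throughout, $n$ is a large integer, $\ell=\ln n$, $\Delta=10n\ell$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

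\subsection{A Non-Singular Chain}
\begin{lem}\label{lem-chain}
There is a smooth $\Psi:\R^{n+1}\to\R^{n+1}$ with the following properties, where $E=\Psi-I$ and $Q_k$ is the projection onto the first $k$ coordinates.
\begin{itemize}
\item[(a)] The singular values of $\nabla\Psi(x)$ are $\Omega(\ell^{-1/2})$ and $O(\ell^{1/2})$, and $\|\nabla^2\Psi(x)\|=O(\ell)$, for all $x$.
\item[(b)] $E=0$ on $B_1(0)$. If $|x_i|<1$ for all $i\ge k$, then $E(x)=E_k(x):=Q_kE(Q_kx)$.
\item[(c)] If $|x_{n+1}|\le1$, then $\|\Psi(x)-\Delta e_1\|>1$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\bar w(t)=\min\{\max\{1,|t|\},n\}$. Mollify $\min\{\max\{1,|t|-1\},n\}$ with an even kernel supported in $[-1,1]$. This gives a smooth, even, $1$-Lipschitz function $w\ge1$ with $\bar w/3\le w\le\bar w$. Let $a(t)=\int_0^tw$ and $b(t)=\int_0^t1/w$. For $\theta$ uniform on $[\frac14,\frac34]$, define
\[
G(s,p)=\mathbb E\,a(\theta s+(1-\theta)p),\qquad D(s,p)=\mathbb E\,b(\theta s-(1-\theta)p).
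\]
Given $x$, set $h_{n+1}=x_{n+1}$, and define $p_i$ and $h_i$ for $i=n,\ldots,1$ by
\begin{equation}\label{eq-cell}
(G-D)(x_i,p_i)=h_{i+1},\qquad h_i=(G+D)(x_i,p_i).
\end{equation}
Since $\partial_p(G-D)\ge\frac12$, these quantities are uniquely defined and smooth in $x$. Let $\Psi(x)=(h_1,p_1,\ldots,p_n)$.

(a) Let $\alpha=\mathbb E\,w(\theta s+(1-\theta)p)$ and $\beta=\mathbb E[1/w(\theta s-(1-\theta)p)]$. We claim that $\Omega(1)\le\alpha\beta\le O(\ell)$. This is clear at $(s,p)=0$. Otherwise, let $R=\max\{|s|,|p|\}$ and $U=|\theta s\pm(1-\theta)p|/R\in[0,1]$.

The affine function $\theta s\pm(1-\theta)p$ has modulus $R$ at an endpoint of $[0,1]$. Either its slope has modulus at least $R/2$, or its own modulus exceeds $R/2$ on all of $[0,1]$. In both cases, $\mathbb P(U\le t)\le8t$. Hence, $\mathbb EU\ge1/16$ and $\mathbb E\min\{1/U,n\}\le1+8\ell$. The claim follows from
\[
\max\{U,1/n\}\,\bar w(R)\le\bar w(UR)\le\bar w(R).
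\]

Let dots denote derivatives along a line in the direction $\xi$. At $(x_i,p_i)$, we have $\dot G=\alpha(\theta_1\xi_i+(1-\theta_1)\dot p_i)$ and $\dot D=\beta(\theta_2\xi_i-(1-\theta_2)\dot p_i)$, where $\theta_1,\theta_2\in[\frac14,\frac34]$ are weighted means of $\theta$. Thus,
\[
\dot h_i^2-\dot h_{i+1}^2=4\dot G\dot D=4\alpha\beta\big[\theta_1\theta_2\xi_i^2+(\theta_2-\theta_1)\xi_i\dot p_i-(1-\theta_1)(1-\theta_2)\dot p_i^2\big].
\]
The bracket lies between $\xi_i^2/32-3\dot p_i^2$ and $3\xi_i^2-\dot p_i^2/32$. So, there are absolute constants $c_0,c_1>0$ such that every solution of the linearization of~\eqref{eq-cell} satisfies
\begin{equation}\label{eq-energy}
c_0\xi_i^2-c_1\ell\dot p_i^2\le\dot h_i^2-\dot h_{i+1}^2\le c_1\ell\xi_i^2-c_0\dot p_i^2.
\end{equation}
Summing over $i$, with $\dot h_{n+1}=\xi_{n+1}$, gives both bounds on the singular values.

The second derivatives of $G$ and $D$ are bounded. Differentiating~\eqref{eq-cell} twice therefore gives
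\[
\ddot h_i-\epsilon_i=\partial_p(G+D)\,\ddot p_i,\qquad \ddot h_{i+1}-\epsilon_i'=\partial_p(G-D)\,\ddot p_i,\qquad|\epsilon_i|+|\epsilon_i'|=O(\xi_i^2+\dot p_i^2).
\]
These are the linearized equations with $\xi_i=0$, so~\eqref{eq-energy} yields $(\ddot h_i-\epsilon_i)^2+c_0\ddot p_i^2\le(\ddot h_{i+1}-\epsilon_i')^2$. By the triangle inequality, the numbers $N_i=(\ddot h_i^2+c_0\sum_{j\ge i}\ddot p_j^2)^{1/2}$ satisfy $N_i\le N_{i+1}+|\epsilon_i|+|\epsilon_i'|$. Since $N_{n+1}=0$, we get $N_1=O(\ell\|\xi\|^2)$. Polarization gives the bound on $\nabla^2\Psi$.

(b) For $|s|,|p|\le1$, we have $G+D=s$ and $G-D=p$. If $|x_i|<1$ for all $i\ge k$, backward induction gives $h_i=x_i$ and $p_i=x_{i+1}$ for $i\ge k$. So, the components of $E(x)$ after the $k$-th vanish, and the first $k$ depend only on $x_1,\ldots,x_k$. For $k=1$, we obtain $\Psi(x)=x$.

(c) Suppose that $|x_{n+1}|\le1$ and $\|\Psi(x)-\Delta e_1\|\le1$. Then, $|p_i|\le1$ for all $i$. If $|x_i|\ge16n$, the argument of $a$ in $G(x_i,p_i)$ has the sign of $x_i$ and modulus at least $|x_i|/8\ge2n$. In this case, $|G|\ge n|x_i|/48$ and $|D|\le|x_i|$, so $|h_{i+1}|\ge n^2/4$. Consequently, $|h_{i+1}|<n^2/4$ implies $|x_i|<16n$ and
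\[
|h_i-h_{i+1}|=2|D|\le2b(16n)\le6(16+\ell)\le8\ell.
\]
Backward induction gives $|h_1|\le1+8n\ell<\Delta-1$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-lower}}
Let $n$ be the largest integer with $n^{-1/2}\ell^{-5}\ge\mu$, and set
\[
d=n^8,\qquad X=n\ell^2,\qquad Y=\sqrt n,\qquad\eta=n^{-1/2}\ell^{-4},\qquad\bar r=\eta\Delta=10\sqrt n\,\ell^{-3}.
\]
We prove the theorem with all residual levels multiplied by $\bar r$. Replacing $K$ by $K/\bar r$ and $F(v)$ by $F(\bar rv)/\bar r$ then gives the stated form.

Choose a uniformly random orthonormal family $e_1,\ldots,e_{n+1}$ in $\R^d$, and write $x_i=\langle x,e_i\rangle$. Let $\Psi$ act on these coordinates, and as the identity on their orthogonal complement. Lemma~\ref{lem-chain} remains valid, and $E_k$ depends only on $e_1,\ldots,e_k$.

\medskip\noindent{\it Step 1: The problem.}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $s(x)=n^{-2(1-\chi(\|x\|/X))}$, and define
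\[
\tilde E(x)=E(s(x)x)/s(x)\quad\hbox{if }\|x\|<3X,\qquad\tilde E(x)=0\quad\hbox{if }\|x\|>2X.
\]
The two formulas agree on their overlap, since $\|s(x)x\|<1$ there. Also, $\tilde E=E$ for $\|x\|\le X$. Lemmas~\ref{lem-john} and~\ref{lem-chain}(a) give $\|\Psi(x)\|=\Omega(\ell^{-1/2})\|x\|$, and hence
\begin{equation}\label{eq-coercive}
\|x+\tilde E(x)\|=\Omega(\ell^{-1/2})\|x\|\qquad\hbox{for all }x.
\end{equation}

For $\|x\|<3X$, the first and second derivatives of $s(x)x$ are $O(s\ell)$ and $O(s\ell^2/X)$. Those of $1/s$ are $O(\ell/(sX))$ and $O(\ell^2/(sX^2))$, and $\|E(sx)\|=O(sX\sqrt\ell)$. The product rule gives $\|\tilde E\|=O(n\ell^3)$, $\|\nabla\tilde E\|=O(\ell^2)$, and $\|\nabla^2\tilde E\|=O(\ell^3)$. For $u=(x,y)\in\R^d\times\R^d$, let
\[
\psi(u)=\eta\,\chi(\|y\|/Y)\langle y,\tilde E(x)\rangle,\qquad f(u)=\tfrac14\|u\|^2+\psi(u).
\]
The $xx$, $xy$, and $yy$ blocks of $\nabla^2\psi$ are $O(\eta Y\ell^3)$, $O(\eta\ell^2)$, and $O(\eta n\ell^3/Y)$, all of which are $O(1/\ell)$. For large $n$, we thus have
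\begin{equation}\label{eq-psi}
\|\nabla^2\psi\|\le\tfrac14,\qquad\|\nabla\psi\|\le n,\qquad\|\nabla_x\psi(x,y)\|\le\tfrac14\|y\|.
\end{equation}
In particular, $f$ is convex with a $1$-Lipschitz gradient, $f(0)=0$, and $\nabla f(0)=0$.

Let $S(x,y)=(y/2,\eta x)$ and $q=(0,\bar re_1)$. For a sufficiently large $M$ that depends only on $n$, define
\[
K=\{(u,\tau)\in\R^{2d+1}:f(u)\le M\tau\},\qquad F(u,\tau)=(Su-u/2-q,\ M).
\]
The mapping $F$ is affine, and $A=\nabla F$ has norm at most $1$. The projection $(u,\tau)=\Pi_K[z]$ is characterized by
\begin{equation}\label{eq-kkt}
z=(u,\tau)+\lambda(\nabla f(u),-M),\qquad\lambda\ge0,\qquad f(u)\le M\tau,\qquad\lambda(f(u)-M\tau)=0.
\end{equation}
For $z^0=(0,-M)$, we get $\Pi_K[z^0]=0$ and $\|\nor(z^0)\|=\bar r$. By~\eqref{eq-res}, $\|\nat(0)\|\le\bar r$.

\medskip\noindent{\it Step 2: Parts (a) and (b).}
Let $W(u)=Su+\nabla\psi(u)-q$ and $W^*(u)=S^Tu+\nabla\psi(u)$. In the notation of~\eqref{eq-kkt},
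\begin{align*}
\nor(z)&=\big(W(u)+(\lambda-1)\nabla f(u),\ (1-\lambda)M\big),\\
T_A(z)&=\big(W^*(u)+(\lambda-1)\nabla f(u),\ -\lambda M\big).
\end{align*}
Let $\mathcal L=\{z:\|\nor(z)\|\le8\bar r\}$, and let $C_n$ denote quantities that depend on $n$ but not on $M$. For $z\in\mathcal L$, we have $|\lambda-1|\le8\bar r/M$ and
\[
\eta\|u\|-n-\bar r\le\|W(u)\|\le\|\nor(z)\|+8\bar r\|u\|/M.
\]
For large $M$, it follows that $\lambda>0$, $\|u\|\le C_n$, and
\begin{equation}\label{eq-W}
\|W(u)\|\le\|\nor(z)\|+\eta/2\le9\bar r.
\end{equation}
The first block of $W(u)$ is $y/2+\nabla_x\psi$, so~\eqref{eq-psi} gives $\|y\|\le36\bar r<Y$. The second block is then $\eta(x+\tilde E(x)-\Delta e_1)$, so~\eqref{eq-coercive} gives $\|x\|=O(\Delta\sqrt\ell)<X$. Thus, the cutoffs are inactive on $\mathcal L$. There, the second block of $W(u)$ equals $\eta(\Psi(x)-\Delta e_1)$, and
\[
W^*(u)=\big(\eta\nabla\Psi(x)^Ty,\ x/2+\eta E(x)\big).
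\]

Take $z,z'\in\mathcal L$. By Lemma~\ref{lem-chain}(a), the second block of $W^*(u)-W^*(u')$ has norm at least $\|x-x'\|/4$. The first block has norm at least $\Omega(\eta\ell^{-1/2})\|y-y'\|-O(\eta Y\ell)\|x-x'\|$. Since $\eta Y\ell\le1$, we obtain
\[
\|u-u'\|=O(\sqrt\ell/\eta)\,\|W^*(u)-W^*(u')\|.
\]
Let $\omega=\|T_A(z)-T_A(z')\|$. The last coordinate of $T_A$ gives $|\lambda-\lambda'|\le\omega/M$. Hence,
\[
\|W^*(u)-W^*(u')\|\le\omega+C_n(\omega+\|u-u'\|)/M.
\]
For large $M$, we conclude that $\|u-u'\|=O(\sqrt\ell/\eta)\,\omega$. Also, $|\tau-\tau'|=|f(u)-f(u')|/M\le\|u-u'\|$. By~\eqref{eq-recover}, $\|z-z'\|=O(\sqrt n\,\ell^{9/2})\,\omega$. So, for large $n$, the mapping $T_A$ is $3\mu$-expanding on $\mathcal L$.

If $r=\|\nat(v)\|\le2\bar r$, then~\eqref{eq-res} shows that $\|\nor\|\le4r\le8\bar r$ within distance $r$ of $v-F(v)$. This proves~(a).

The set $\mathcal L$ lies outside $K$, where $\Pi_K$ is smooth because $K$ has a smooth boundary~\cite{Holmes}. In the interior of $\mathcal L$, we therefore have $\smin(I-P+A^TP)\ge3\mu$ for $P=\nabla\Pi_K(z)$. Lemma~\ref{lem-adjoint}(a), applied to $A^T$, proves~(b).

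\medskip\noindent{\it Step 3: Part (c).}
Define $\psi_k$, $f_k$, and $K_k$ as in Step~1, with $E_k$ in place of $E$. They depend only on $e_1,\ldots,e_k$, and $\psi_k$ also satisfies~\eqref{eq-psi}. Since $s\le1$, Lemma~\ref{lem-chain}(b) gives
\begin{equation}\label{eq-local}
\psi=\psi_k\hbox{ near }(x,y)\qquad\hbox{if }\|x\|>2X\hbox{ or if }|x_i|<1\hbox{ for all }i\ge k.
\end{equation}
Let $J=1+\lceil\log_2(8n)\rceil$, $k_t=1+tJ$, and $\bar t=\lfloor(n-1)/J\rfloor$. Then, $\bar t=\Omega(\mu^{-2}/\ln^{11}(1/\mu))$. Consider an algorithm with $\bar t$ queries, and regard its output as query number $\bar t+1$. We first simulate it by answering query $t\le\bar t$ with the projection onto $K_{k_t}$. In this simulation, query $t$ depends only on $e_1,\ldots,e_{k_{t-1}}$ and on the random bits of the algorithm.

For $k_{t-1}\le k\le n$, let $Z_{t,k}\subset\R^d$ be the span of $e_1,\ldots,e_k$ and the $x$- and $y$-parts of query $t$. Condition on $e_1,\ldots,e_k$ and on the random bits. Each $e_i$ with $i>k$ is then uniform on the unit sphere of a space of dimension $d-k$, so its projection onto $Z_{t,k}$ has mean squared norm at most $2/(d-n)$. We apply Markov's inequality and a union bound over at most $n^3$ triples. With probability at least $1-2n^7/(d-n)\ge9/10$,
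\begin{equation}\label{eq-event}
|x_i|\le n^{-2}\|x\|\qquad\hbox{for all such }t,k,i\hbox{ and all }x\in Z_{t,k}.
\end{equation}
Assume that~\eqref{eq-event} holds. We show that the simulated answers are the true ones.

By~\eqref{eq-local} and~\eqref{eq-event}, $\psi=\psi_{k+1}$ near every point of $Z_{t,k}\times Z_{t,k}$. The function $\psi_{k+1}$ depends only on $\|x\|$, $\|y\|$, and the first $k+1$ coordinates of $x$ and $y$. Hence, $\nabla\psi$ maps $Z_{t,k}\times Z_{t,k}$ into $Z_{t,k+1}\times Z_{t,k+1}$ for $k<n$.

Let $\zeta\in\R^{2d}$ consist of the first $2d$ coordinates of query $t\le\bar t$, and let $(u,\tau)$ be the projection of that query onto $K$. By~\eqref{eq-kkt}, $u$ is the fixed point of
\[
u\mapsto\frac{\zeta-\lambda\nabla\psi(u)}{1+\lambda/2}.
\]
By~\eqref{eq-psi}, this mapping is a $\frac12$-contraction, and its fixed point is within $2n$ of $\zeta/(1+\lambda/2)$. Performing $J-1$ iterations from the latter point shows that $u=(x,y)$ is within $\frac14$ of $Z_{t,k_t-1}\times Z_{t,k_t-1}$. So, either $\|x\|>2X$, or $|x_i|\le\frac14+(2X+1)/n^2<1$ for all $i\ge k_t$. By~\eqref{eq-local}, $f=f_{k_t}$ near $u$, and by~\eqref{eq-kkt}, $(u,\tau)$ is also the projection onto $K_{k_t}$. By induction on $t$, the simulated run and the true run coincide.

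Finally, suppose that the output $v$ satisfies $\|\nat(v)\|\le\eta/4$. Let $z=v-F(v)$ and $\Pi_K[z]=(x,y,\tau)$. Then, $\|\nor(z)\|\le\eta/2$ by~\eqref{eq-res}. Step~2 and~\eqref{eq-W} give $\|x\|<X$ and $\|\Psi(x)-\Delta e_1\|\le1$. On the other hand, $x$ is within $\eta/4$ of the $x$-part of $v$, which lies in $Z_{\bar t+1,n}$. By~\eqref{eq-event}, $|x_{n+1}|\le1$, contradicting Lemma~\ref{lem-chain}(c). Therefore,
\[
\|\nat(v)\|>\frac\eta4=\frac{\bar r}{40n\ell}\ge\mu^2\bar r,
\]
which completes the proof.\qed

\medskip
Table~\ref{tab} places these results beside the closest convergence results for non-monotone VIs. The sign $+$ means that the feature is present.

\begin{table}[h]
\centering
\caption{Convergence results for non-monotone VIs}\label{tab}
\begin{tabular}{llcc}
\toprule
 & Main assumption & General convex $K$ & Linear rate\\
\midrule
\cite{AN} & Minty solution & $+$ & $-$\\
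\cite{UY} & Complementarity problem with a uniform P-function & $-$ & $+$\\
\cite{LMY} & Restricted strong monotonicity & $+$ & $+$\\
\cite{ZZZ} & Error bound for a gap function & $+$ & $+$\\
This paper & Uniform maximal rank, or inf-sup condition & $+$ & $+$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec-concl}
We showed that the maximal rank condition, which was known to guarantee solutions of non-monotone VIs, also guarantees that they can be computed when $F$ has a bounded Lipschitz Jacobian. The cost is polynomial in $1/\mu$ and does not otherwise depend on the dimension or on the convex set. The underlying inf-sup theorem holds in Hilbert spaces, and its dependence on $\mu$ is optimal up to logarithmic factors. These are bounds in terms of a condition number, which can be exponentially large in the bit size of a problem.

Two questions remain open. Under the level-set hypothesis of Theorem~\ref{thm-rank}, our bounds place the optimal exponent of $1/\mu$ for affine VIs between $2$ and $3$. Also, we verified the regularity of the hard problems only on a level set, so we do not know whether the global hypothesis of Corollary~\ref{cor-affine} allows an exponent below $2$.

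\end{document}
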